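# A Short Proof of the Extremal Properties of Buffered and Reduced Multidimensional Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Grechuk, Zabarankin, Mafusalov and Uryasev introduced the buffered and reduced cumulative distribution functions (bCDF and rCDF) of an integrable random vector $\mathbf X$. Their main theorem states that, on an atomless probability space, bCDF is the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\le\mathbf x]$ and rCDF is the maximal Schur-concave lower bound of $\mathbb P[\mathbf X<\mathbf x]$. This note proves both statements, and both dual characterizations, by one short argument. When the constant 1 in the defining formulas is made a variable, they become sublinear functionals, and a supporting linear functional yields the extremal distribution. The argument also shows that, on an atomless space, the bounds are attained by random vectors with at most $2$ and $n+1$ values in dimension $n$.

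**Keywords** Buffered probability of exceedance · Multivariate distribution function · Convex order · Schur convexity · Hahn–Banach theorem

## 1 Introduction

Reliability requirements for a system with several uncertain components are often expressed through the cumulative distribution function (CDF) $F_{\mathbf X}(\mathbf x)=\mathbb P[\mathbf X\le\mathbf x]$ of a random vector $\mathbf X$. As a measure of risk, the CDF has a drawback: averaging the outcomes of $\mathbf X$ can move it in either direction. It is therefore natural to look for its tightest bounds that are monotone under averaging, that is, Schur-convex or Schur-concave.

In dimension one, such bounds come from the buffered probability of exceedance

$$\overline p_X(x)=\inf_{a\ge0}\mathbb E[a(X-x)+1]^+,$$

studied by Mafusalov and Uryasev [8], and from the superdistribution of Rockafellar and Royset [10]. Fresen [5] gives related sharp tail comparisons. Grechuk et al. [6] extended the formula to random vectors in two ways, obtaining the *buffered CDF (bCDF)* and the *reduced CDF (rCDF)*. They showed that, on an atomless probability space, these are the best such bounds for $\mathbb P[\mathbf X\le\mathbf x]$ from above and for $\mathbb P[\mathbf X<\mathbf x]$ from below.

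The proof in [6], the only one known to me, occupies three appendices. The first establishes the dual characterization of bCDF for $n=1$, by a four-case analysis with quantiles and results of [8], and passes to general $n$ by separation. The second builds nearly extremal vectors on a product space and transfers them back. The third treats rCDF by a separate Lagrangian calculation and a second product construction; it takes the absence of a duality gap for granted.

The aim of this note is to replace all three by one observation. For bCDF, the observation is that

$$q(Z)=\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E[Z+\mathbf a^\top(\mathbf x-\mathbf X)]^+$$

is a sublinear functional of the random variable $Z$, and bCDF equals $q(1)$. A linear functional supporting $q$ at $1$ has a density $W$. Three substitutions show that $W$ solves the dual problem, and Jensen's inequality turns $W$ into an extremal two-point distribution. The same lines, with $Z$ a vector, handle rCDF. The proof needs no one-dimensional theory, case analysis, compactness, minimax theorem or enlargement of the probability space. It uses only the Hahn–Banach theorem, the duality between $L^1$ and $L^\infty$, and Jensen's inequality.

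Several ingredients are borrowed. The dual problems, and the idea of averaging $\mathbf X$ with their weights, come from [6]; randomized averaging of this kind goes back to Blackwell [1]. Absorbing constraints into a sublinear functional by an infimum is the device behind Pták's proof of the Mazur–Orlicz theorem [9]; see also [13]. Reading properties of a density off a dominating sublinear functional is familiar from Strassen [14] and from the theory of risk measures [4]. The dual problem for bCDF is related to the generalized Neyman–Pearson problem [2] and to zonoid depth [7], and a general duality for optimization under convex order on compact state spaces appears in [3]. The contribution here is the choice of $q$ and the resulting proof.

The note has two sections and two appendices. Section 2 gives the definitions and statements. Appendix A contains the entire proof of the main theorem. Appendix B proves a supplement on rCDF and the non-strict probability $\mathbb P[\mathbf X\le\mathbf x]$.

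## 2 The extremal bounds for multivariate CDF

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$. As in [6], it is called *atomless* if it carries a random variable with a continuous CDF. Such a space carries a uniform random variable, so it can be partitioned into finitely many events with any prescribed probabilities summing to one.

Write $L^{1,n}(\Omega)$ for the integrable $n$-dimensional random vectors, $I_A$ for the indicator of $A$, $\mathbf e_j$ for the $j$-th unit vector, and $\mathbf 1=(1,\dots,1)$. Vector inequalities, strict or not, are read in every coordinate. Also, $z^+=\max\{z,0\}$, and $\mathbb E[Z]^+$ is the expectation of $Z^+$.

**Definition 1** For $\mathbf X,\mathbf Y\in L^{1,n}(\Omega)$, the *convex order* $\mathbf Y\le_{cx}\mathbf X$ means that $\mathbb E[g(\mathbf Y)]\le\mathbb E[g(\mathbf X)]$ for all convex $g:\mathbb R^n\to\mathbb R$.

A convex $g$ has an affine minorant, so these expectations are well defined in $(-\infty,+\infty]$.

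**Definition 2** A functional $f:L^{1,n}(\Omega)\to\mathbb R$ is *Schur-convex* if it is nondecreasing in convex order, and *Schur-concave* if it is nonincreasing.

**Definition 3** ([6]) The bCDF and rCDF of $\mathbf X\in L^{1,n}(\Omega)$ at $\mathbf x\in\mathbb R^n$ are

$$\overline F_{\mathbf X}(\mathbf x)=\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E[1+\mathbf a^\top(\mathbf x-\mathbf X)]^+,$$

$$\underline F_{\mathbf X}(\mathbf x)=\sup_{\mathbf a\in\mathbb R^n_+}\mathbb E[\min\{1,a_1(x_1-X_1),\dots,a_n(x_n-X_n)\}].$$

Since $1-\min\{1,t_1,\dots,t_n\}=[1+\max_i(-t_i)]^+$, the second formula can be written as

$$1-\underline F_{\mathbf X}(\mathbf x)=\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E\Big[1+\max_i a_i(X_i-x_i)\Big]^+.\tag{1}$$

Below, $\mathbf x\in\mathbb R^n$ is fixed and $\mathbf X\in L^{1,n}(\Omega)$ is arbitrary. The next three propositions contain [6, Propositions 2.1–2.3 and 2.5], with attainment added. The third is the main theorem.

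**Proposition 2.1** *On any probability space, $\overline F_{\mathbf X}(\mathbf x)$ is Schur-convex in $\mathbf X$, $\underline F_{\mathbf X}(\mathbf x)$ is Schur-concave in $\mathbf X$, and*

$$\underline F_{\mathbf X}(\mathbf x)\le\mathbb P[\mathbf X<\mathbf x]\le\mathbb P[\mathbf X\le\mathbf x]\le\overline F_{\mathbf X}(\mathbf x).$$

**Proposition 2.2** *On any probability space,*

$$\overline F_{\mathbf X}(\mathbf x)=\max\big\{\mathbb E[W]\ :\ 0\le W\le1,\ \ \mathbb E[X_iW]\le x_i\mathbb E[W]\text{ for all }i\big\},\tag{2}$$

$$\underline F_{\mathbf X}(\mathbf x)=\min\Big\{1-\sum_{i=1}^n\mathbb E[W_i]\ :\ \sum_{i=1}^nW_i\le1,\ \ W_i\ge0,\ \ \mathbb E[X_iW_i]\ge x_i\mathbb E[W_i]\text{ for all }i\Big\},\tag{3}$$

*where $W$ and $W_1,\dots,W_n$ range over random variables.*

**Proposition 2.3** *On an atomless probability space, $\overline F_{\mathbf X}(\mathbf x)$ is the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\le\mathbf x]$, and $\underline F_{\mathbf X}(\mathbf x)$ is the maximal Schur-concave lower bound of $\mathbb P[\mathbf X<\mathbf x]$. Moreover,*

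$$\overline F_{\mathbf X}(\mathbf x)=\max_{\mathbf Y\le_{cx}\mathbf X}\mathbb P[\mathbf Y\le\mathbf x],\qquad \underline F_{\mathbf X}(\mathbf x)=\min_{\mathbf Y\le_{cx}\mathbf X}\mathbb P[\mathbf Y<\mathbf x],$$

*and the extrema are attained by vectors with at most $2$ and $n+1$ values, respectively.*

**Proof** Propositions 2.1–2.3 are proved together in Appendix A.

The strict inequality in the statement about rCDF is the one used in [6, Proposition 2.5], although the abstract of [6] speaks simply of the CDF. It cannot be dropped. If $\mathbf X\equiv\mathbf x$, then $\underline F_{\mathbf X}(\mathbf x)=0$, whereas every $\mathbf Y\le_{cx}\mathbf X$ equals $\mathbf x$ almost surely. The following supplement, which the main theorem does not need, covers the non-strict version.

**Proposition 2.4** *On an atomless probability space, the maximal Schur-concave lower bound of $\mathbb P[\mathbf X\le\mathbf x]$ is $\lim_{t\downarrow0}\underline F_{\mathbf X}(\mathbf x+t\mathbf 1)$. It equals $\underline F_{\mathbf X}(\mathbf x)$ provided that no index $i$ satisfies $\mathbb P[X_i>x_i]=0<\mathbb P[X_i=x_i]$.*

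**Proof** This is shown in Appendix B.

## Appendix

### A. Proof of Propositions 2.1–2.3

Besides Jensen's inequality, two textbook facts are used.

- *Hahn–Banach theorem* [12, Theorem 3.2]. If $q$ is a real-valued sublinear (subadditive and positively homogeneous) functional on a real vector space and $v$ is a vector, there is a linear $\ell\le q$ with $\ell(v)=q(v)$. It is obtained by extending $tv\mapsto tq(v)$.
- *Dual of $L^1$* [11, Theorem 6.16, applied to each coordinate]. Every bounded linear functional on $L^{1,k}(\Omega)$ has the form $\mathbf Z\mapsto\sum_j\mathbb E[W_jZ_j]$ with bounded random variables $W_j$.

One notation covers both bCDF and rCDF. Let $K_1,\dots,K_k\subseteq\mathbb R^n$ be convex cones containing $\mathbf 0$, and put

$$K=K_1\times\dots\times K_k,\qquad S_j=\{\mathbf y:\mathbf b^\top\mathbf y\ge0\text{ for all }\mathbf b\in K_j\},\qquad S=S_1\cup\dots\cup S_k,$$

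$$p(\mathbf X)=\inf_{(\mathbf a_1,\dots,\mathbf a_k)\in K}\mathbb E\Big[1+\max_j\mathbf a_j^\top\mathbf X\Big]^+.$$

Call random variables $W_1,\dots,W_k$ *feasible* if

$$W_j\ge0,\qquad\sum_{j=1}^kW_j\le1,\qquad\mathbb E[\mathbf XW_j]\in S_j,\qquad j=1,\dots,k.\tag{4}$$

The two cases of interest are as follows.

- For $k=1$ and $K_1=\mathbb R^n_+$, we have $S=\mathbb R^n_+$ and $p(\mathbf x-\mathbf X)=\overline F_{\mathbf X}(\mathbf x)$. Conditions (4) for $\mathbf x-\mathbf X$ are the constraints in (2).
- For $k=n$ and $K_j=\mathbb R_+\mathbf e_j$, we have $S_j=\{\mathbf y:y_j\ge0\}$, so $S$ is the complement of $\{\mathbf y<\mathbf 0\}$. By (1), $p(\mathbf X-\mathbf x)=1-\underline F_{\mathbf X}(\mathbf x)$. Conditions (4) for $\mathbf X-\mathbf x$ are the constraints in (3).

Translations and the reflection $\mathbf X\mapsto-\mathbf X$ preserve convex order. Hence Propositions 2.1, 2.2 and 2.3 are special cases of (a), (b) and (c) below.

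**Proposition A.1** *For $\mathbf X\in L^{1,n}(\Omega)$, the following hold.*

*(a) $p$ is Schur-convex, and $p(\mathbf X)\ge\mathbb P[\mathbf X\in S]$.*

*(b) $p(\mathbf X)$ is the maximum of $\sum_j\mathbb E[W_j]$ over feasible $W_1,\dots,W_k$.*

*(c) If $\Omega$ is atomless, then $p(\mathbf X)=\max_{\mathbf Y\le_{cx}\mathbf X}\mathbb P[\mathbf Y\in S]$, with a maximizer taking at most $k+1$ values, and $p$ is the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\in S]$.*

**Proof** (a) Each function $\mathbf y\mapsto[1+\max_j\mathbf a_j^\top\mathbf y]^+$ is convex and majorizes $I_S$. Take expectations, and then the infimum over $K$.

(b) For feasible weights and any $(\mathbf a_1,\dots,\mathbf a_k)\in K$,

$$\sum_j\mathbb E[W_j]\le\sum_j\mathbb E[W_j(1+\mathbf a_j^\top\mathbf X)]\le\mathbb E\Big[1+\max_j\mathbf a_j^\top\mathbf X\Big]^+,$$

so $\sum_j\mathbb E[W_j]\le p(\mathbf X)$. To attain equality, define

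$$q(\mathbf Z)=\inf_{(\mathbf a_1,\dots,\mathbf a_k)\in K}\mathbb E\Big[\max_j\,(Z_j+\mathbf a_j^\top\mathbf X)\Big]^+,\qquad\mathbf Z\in L^{1,k}(\Omega).$$

Then $q(\mathbf 1)=p(\mathbf X)$, and taking all $\mathbf a_j=\mathbf 0$ gives $0\le q(\mathbf Z)\le\mathbb E[\max_jZ_j]^+$. The expectation is jointly sublinear in $(\mathbf Z,\mathbf a_1,\dots,\mathbf a_k)$ and $K$ is a convex cone, so $q$ is sublinear.

Choose a linear $\ell\le q$ with $\ell(\mathbf 1)=q(\mathbf 1)$. Since $\pm\ell(\mathbf Z)\le q(\pm\mathbf Z)\le\sum_j\mathbb E|Z_j|$, it has the form $\ell(\mathbf Z)=\sum_j\mathbb E[W_jZ_j]$ with bounded $W_j$. For an event $A$ and $\mathbf b\in K_j$, make three substitutions in $\ell\le q$:

$$\begin{aligned}
\mathbf Z&=-I_A\,\mathbf e_j &&\text{gives}& -\mathbb E[W_jI_A]&\le0,\\
\mathbf Z&=I_A\,\mathbf 1 &&\text{gives}& \textstyle\sum_j\mathbb E[W_jI_A]&\le\mathbb P[A],\\
\mathbf Z&=-(\mathbf b^\top\mathbf X)\,\mathbf e_j &&\text{gives}& -\mathbf b^\top\mathbb E[\mathbf XW_j]&\le0.
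\end{aligned}$$

The first two lines use $q(\mathbf Z)\le\mathbb E[\max_jZ_j]^+$. In the third, $q(\mathbf Z)=0$, as is seen by taking $\mathbf a_j=\mathbf b$ and all other $\mathbf a_i=\mathbf 0$. Since $A$ and $\mathbf b$ are arbitrary, these are the three conditions (4), after setting the weights to zero on a null set. Finally, $\sum_j\mathbb E[W_j]=\ell(\mathbf 1)=p(\mathbf X)$.

(c) Take optimal weights from (b) and add $W_0=1-\sum_{j=1}^kW_j$. For each $j\in\{0,\dots,k\}$ with $\mathbb E[W_j]>0$, let $\mathbf Y$ equal

$$\mathbf y_j=\frac{\mathbb E[\mathbf XW_j]}{\mathbb E[W_j]}\quad\text{on an event }A_j\text{ of probability }\mathbb E[W_j],\tag{5}$$

where these events partition $\Omega$. This is the only use of atomlessness. For convex $g$, Jensen's inequality for the probability measures $W_j\,d\mathbb P/\mathbb E[W_j]$ gives

$$\mathbb E[g(\mathbf Y)]=\sum_j\mathbb E[W_j]\,g(\mathbf y_j)\le\sum_j\mathbb E[W_j\,g(\mathbf X)]=\mathbb E[g(\mathbf X)],$$

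so $\mathbf Y\le_{cx}\mathbf X$. By (4), $\mathbf y_j\in S_j$ for $j\ge1$, and hence $\mathbb P[\mathbf Y\in S]\ge\sum_{j=1}^k\mathbb E[W_j]=p(\mathbf X)$.

By (a), every $\mathbf Y'\le_{cx}\mathbf X$ satisfies $\mathbb P[\mathbf Y'\in S]\le p(\mathbf Y')\le p(\mathbf X)$, so $\mathbf Y$ is a maximizer. Any Schur-convex upper bound $f$ then satisfies $f(\mathbf X)\ge f(\mathbf Y)\ge\mathbb P[\mathbf Y\in S]=p(\mathbf X)$. ∎

### B. Proof of Proposition 2.4

Put $G(\mathbf X)=\inf_{\mathbf Y\le_{cx}\mathbf X}\mathbb P[\mathbf Y\le\mathbf x]$. Convex order is reflexive and transitive, so $G$ is a Schur-concave lower bound of $\mathbb P[\mathbf X\le\mathbf x]$. It is maximal, because any other such bound $f$ satisfies $f(\mathbf X)\le f(\mathbf Y)\le\mathbb P[\mathbf Y\le\mathbf x]$ whenever $\mathbf Y\le_{cx}\mathbf X$.

Since $\mathbb P[\mathbf Y\le\mathbf x]=\inf_{t>0}\mathbb P[\mathbf Y<\mathbf x+t\mathbf 1]$, exchanging the two infima and applying Proposition 2.3 gives

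$$G(\mathbf X)=\inf_{t>0}\underline F_{\mathbf X}(\mathbf x+t\mathbf 1)=\lim_{t\downarrow0}\underline F_{\mathbf X}(\mathbf x+t\mathbf 1)\ge\underline F_{\mathbf X}(\mathbf x).$$

Now suppose that no index $i$ satisfies $\mathbb P[X_i>x_i]=0<\mathbb P[X_i=x_i]$. Take optimal weights in (3) and, for $0<\varepsilon<1$, set

$$W_i'=(1-\varepsilon)W_i+\frac{\varepsilon}{n}I_{\{X_i>x_i\}},\qquad i=1,\dots,n.$$

These weights are nonnegative and sum to at most 1. If $\mathbb P[X_i>x_i]>0$, then $\mathbb E[(X_i-x_i)W_i']>0$. Otherwise $X_i<x_i$ almost surely, and the constraint in (3) forces $W_i=W_i'=0$ almost surely.

Construction (5) with the weights $W_i'$ therefore yields $\mathbf Y\le_{cx}\mathbf X$ with $Y_i>x_i$ on each of the events $A_i$, $i\ge1$, that occur in it. Consequently,

$$G(\mathbf X)\le\mathbb P[\mathbf Y\le\mathbf x]\le1-(1-\varepsilon)\sum_{i=1}^n\mathbb E[W_i]\le\underline F_{\mathbf X}(\mathbf x)+\varepsilon.$$

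Letting $\varepsilon\downarrow0$ completes the proof. ∎
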